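# A short proof of the consistency of sparse inverse regression via column selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin and Luo extended the higher-order inverse regression methods to high dimensions by selecting a few columns of the candidate matrix and refitting them with an adaptive group lasso. We give a short proof of their main consistency theorem. It rests on one deterministic inequality: in every direction, the selected columns retain a fixed fraction of the signal of the whole matrix, up to the column-wise estimation error. This replaces their induction on perturbed projections and their separate analysis of the active rows, and it gives the same rates under a weaker signal condition. Their argument also relies on lower bounds for the smallest eigenvalue of the covariance matrix and for the exponent of the adaptive weights, neither of which appears in their statement. We state both, correct the second, and show that the theorem is false without either.

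**Key words:** Adaptive group lasso, Column selection, Pivoted QR factorization, Sufficient dimension reduction

## 1. Introduction

Sufficient dimension reduction replaces a $p$-dimensional predictor $X$ with a few linear combinations that carry all its information about a response $Y$. Its target is the central subspace $\mathcal S_{Y|X}$, the smallest subspace whose basis matrix $\beta_0\in\mathbb R^{p\times d}$ satisfies $Y\perp\!\!\!\perp X\mid\beta_0^\top X$. Sliced inverse regression [12], sliced average variance estimation [6] and directional regression [11] each construct a candidate matrix $M\in\mathbb R^{p\times q}$ whose column space, under suitable conditions, is

$$\mathcal S(M)=\mathcal S_{Y|X}. \tag{1}$$

For the last two methods $q$ grows with $p$, and the earlier high-dimensional treatment of such a matrix in [13] required near sparsity of several covariance matrices. Jin and Luo [10] avoid this. They estimate each column by the lasso, choose a small set $R$ of columns greedily, and refit only those. Their main result, Theorem 4 of [10], gives convergence rates for the refitted matrix and the estimated subspace, together with recovery of the active variables.

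The difficulty is to show that the submatrix $M_R$, chosen from noisy estimates, inherits the signal of $M$. The proof in [10], the only one we know of, compares the Gram–Schmidt processes for the estimated and the true columns. It runs a joint induction on residual lengths and smallest singular values, using Wedin's theorem and a bound for triangular matrices [1] at each step. A further argument treats the rows of $M_R$. The analysis of the penalized estimator is then adapted to the random set $R$, and the theorems of Weyl and Wedin finish the proof.

In this paper we orthogonalize only the estimated columns. If each has error at most $\epsilon$, a scalar recursion gives

$$\max_{j\le q}|u^\top M_j|\le 2^d\Big(\max_{j\in R}|u^\top M_j|+3\epsilon\Big)\quad\text{for every unit vector }u\in\mathbb R^p. \tag{2}$$

Taking $u$ in $\mathcal S_{Y|X}$ bounds the $d$th singular value of $M_R$ from below. Taking $u$ to be a coordinate vector does the same for its active rows. The rest of the proof is one standard lasso inequality, applied on a single event. The only results quoted are Bernstein's inequality and the least squares property of singular vectors.

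The ingredients of (2) are classical. The selection rule is the pivoted QR factorization of Businger and Golub [5], and the doubling recursion is familiar from its analysis; see Gu and Eisenstat [9]. Our bound on the last residual is a form of the comparison between greedy approximation and Kolmogorov widths in Buffa et al. [4] and Binev et al. [3]; see [8] for recent related bounds. The lasso inequality follows Bickel, Ritov and Tsybakov [2], and a version of it is used in [10]. Our contribution is to combine the pivoting facts into (2) and to observe that nothing else about the selection step is needed.

Section 2 recalls the estimator and the conditions. Section 3 states the selection inequality, and Section 4 states the consistency theorem. Section 5 shows why the statement in [10] needs two corrections, and Section 6 closes with some remarks. Complete proofs are in the Appendix. All references to [10] concern its arXiv version; we have not examined the journal version.

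Throughout, $B^i$ and $B_j$ are the $i$th row and $j$th column of a matrix $B$, and $B_F$ consists of the columns indexed by $F$. We write $\mathcal A(B)$ for the index set of nonzero rows, $\Pi(B)$ for the orthogonal projection onto $\mathcal S(B)$, $\|B\|$ for the Frobenius norm, and $\|B\|_\infty$ for the largest absolute entry. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change between occurrences.

## 2. A review of sparsity-adapted column selection

We observe $n$ independent copies of $(X,Y)$, where $E(X)=0$ and $\mathrm{Var}(X)=\Sigma$. The dimension $p$ diverges with $n$, while $d\ge1$ and a known upper bound $D\ge d$ are fixed. The response is cut into $H$ equally probable slices with label $Y_D$, and $\mu_h=E(X\mid Y_D=h)$. The candidate matrix is $M=\Sigma^{-1}\Lambda$, where each column of $\Lambda$ has the form

$$E\{Xf(X)\}-E\{Xf(X-\mu_h)\mid Y_D=h\} \tag{3}$$

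for a slice $h$ and a known polynomial $f$ of degree at most two. We assume (1). The active set is $A=\mathcal A(\beta_0)=\mathcal A(M)$. Put

$$s=|A|,\qquad s_F=|\mathcal A(M_F)|,\qquad \eta_n=\{\log(p)/n\}^{1/2},\qquad r_n=(H^{1/2}s^{1/2}+s)\eta_n .$$

### 2.1. The estimator

Let $\widehat\Sigma$ and $\widehat\Lambda$ be the sample versions of $\Sigma$ and $\Lambda$. For a column set $F$ and penalties $w_i\in[0,\infty]$, define

$$\mathcal L_F(B)=\mathrm{tr}(B^\top\widehat\Sigma B)/2-\mathrm{tr}(B^\top\widehat\Lambda_F)+\sum_{i=1}^p w_i\|B^i\|,\qquad B\in\mathbb R^{p\times|F|}.$$

An infinite penalty forces its row to be zero. The initial fit $\widetilde M_F$ minimizes $\mathcal L_F$ with every $w_i$ equal to

$$\lambda_F=c_4(H+s_F)^{1/2}\eta_n,$$

where $c_4$ is a sufficiently large constant. The refit $\widehat M_F$ minimizes $\mathcal L_F$ with

$$w_i=c_5\,n^{-\rho\phi}\lambda_F\,\|\widetilde M_F^i\|^{-\rho}. \tag{4}$$

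These are adaptive weights in the sense of Zou [16]. Here $c_5,\rho>0$ are constants, $\phi$ is given in (S3) below, and $0^{-\rho}=\infty$. We write $\widetilde M_j$ for the single-column fit $\widetilde M_{\{j\}}$.

**Algorithm 1** (Algorithms 1 and 2 of [10])

1. Compute $\widetilde M_1,\ldots,\widetilde M_q$.
2. Starting from $R=\emptyset$, repeatedly add to $R$ an index $j$ for which $\widetilde M_j$ is farthest from the span of the estimates already chosen. Stop once $|R|=D$ or all remaining distances are zero.
3. Compute the joint fit $\widetilde M_R$ and then the refit $\widehat M_R$. Return the matrix $\widehat\beta$ of the $d$ leading left singular vectors of $\widehat M_R$.

Ties and nonunique minimizers may be resolved arbitrarily.

*Remark.* The exponent $-\rho$ in (4) is the one used in the proof in [10, (66)–(67)], and it matches the factor $n^{-\rho\phi}$. The display [10, (17)] has $-\rho/2$, which we read as a misprint. Taken literally, it gives (4) with $(\rho/2,2\phi)$ in place of $(\rho,\phi)$, so our theorem also applies to it when $2\phi<\zeta$.

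### 2.2. The conditions

We keep the labels of [10] and list only what we use.

(A4) $P(|X_i|>t)\le\exp(-t^2/C)$ for all $i$ and all $t>0$.

(A5) $r_n=O(n^{-\zeta})$ for some $\zeta>0$.

(A6) $\max_j\|M_j\|\le C$.

(A7) For some $\nu>0$ and all $j$, $P(\|\widehat\Lambda_j-\Lambda_j\|_\infty>CH^{1/2}\eta_n)\le Cp^{-\nu}/q$.

(S2) For some $\xi<\zeta$, $\|u^\top M\|_\infty\ge cn^{-\xi}$ for all unit vectors $u\in\mathcal S_{Y|X}$.

(S3) For some $\phi<\zeta$, $\|M^i\|_\infty\ge cn^{-\phi}$ for all $i\in A$.

These are weaker than the conditions in [10], which also require $\xi<\zeta/\min(d,2)$, $H^2=O(p)$, and polynomial growth of $q$ in $p$. We make one further condition explicit:

(A8) The smallest eigenvalue of $\Sigma$ is at least a constant $\kappa>0$.

This is not listed in [10], but it is used in [10, (65)], where the reciprocal of that eigenvalue is absorbed into a constant. Section 5 shows that it cannot be omitted.

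## 3. The idea of directional comparison

Conditions (S2) and (S3) both bound $\|u^\top M\|_\infty$ from below, and differ only in the directions $u$ that they concern. A comparison of $M$ with $M_R$ that is valid in all directions therefore transfers both at once.

**Lemma 1** *Let $M$ be any matrix of rank at most $d$, and let $\widetilde M_1,\ldots,\widetilde M_q$ be any vectors with $\max_j\|\widetilde M_j-M_j\|\le\epsilon$. Then the set $R$ chosen in Step 2 of Algorithm 1 satisfies (2).*

The proof uses one estimate twice. Greedy selection keeps every Gram–Schmidt coefficient in $[-1,1]$, so a direction that is nearly orthogonal to the selected columns is nearly orthogonal to their residuals. Applied to a direction orthogonal to $\mathcal S(M)$, this shows that only $O(\epsilon)$ of any column remains after $d$ steps. Applied to $u$, it then gives (2). No signal condition is involved, which is why the restriction $\xi<\zeta/2$ for $d\ge2$ disappears.

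## 4. High-dimensional sparse inverse regression

### 4.1. A basic result for the penalized fits

The next lemma covers every minimization in Algorithm 1. It is deterministic, so both $F$ and the penalties may depend on the data.

**Lemma 2** *Assume (A8). Let $\lambda>0$, $a\ge1$ and $b=2a+2$. Suppose that*

$$\max_i\|(\widehat\Lambda_F-\widehat\Sigma M_F)^i\|\le\lambda/2,\qquad b^2s\|\widehat\Sigma-\Sigma\|_\infty\le\kappa/2, \tag{5}$$

*and that $w_i\le a\lambda$ for $i\in A$ and $w_i\ge\lambda$ for $i\notin A$. Then $\mathcal L_F$ has a minimizer, and every minimizer $B$ satisfies*

*(i) $\|B-M_F\|\le 2b\lambda s^{1/2}/\kappa$;*

*(ii) $B^i=0$ whenever $w_i>\lambda/2+b\lambda(2s\widehat\Sigma_{ii}/\kappa)^{1/2}$.*

### 4.2. Consistency of the estimator

By Lemma 1, the active rows of $M_R$ are much larger than the error of the initial fit. The weights (4) then meet the requirements of Lemma 2, and Theorem 4 of [10] follows in this form.

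**Theorem 1** *Assume (1), (A4)–(A8), (S2) and (S3), and let $\rho>0$. With probability tending to one,*

*(i) $\|\widehat M_R-M_R\|\le Cr_n=O(n^{-\zeta})$;*

*(ii) $\|\Pi(\widehat\beta)-\Pi(\beta_0)\|\le Cn^\xi r_n=o(1)$;*

*(iii) $\mathcal A(\widehat\beta)\supseteq A$, and $\mathcal A(\widehat\beta)=A$ provided that*

$$s^{1/2}(n^\phi r_n)^\rho\to0. \tag{6}$$

The rates are those of [10]. Condition (6) restricts the tuning exponent and excludes no model: since (A5) gives $s=o(n^{1/2})$, it holds whenever $\rho\ge1/\{4(\zeta-\phi)\}$. If $s=n^{o(1)}$, it holds for every $\rho>0$.

The statement in [10] asserts equality in (iii) with no condition on $\rho$. Its proof, at the end of Appendix B.6 there, does invoke a lower bound on $\rho$. That bound is too weak, because the last step quotes [10, (67)] without its vanishing factor of order $\lambda_F$. The next section shows that the unrestricted assertion is false.

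## 5. Necessity of the two corrections

Fix $0<\gamma<1/3$, and let $s=\lceil n^\gamma\rceil$ and $p=s+1$. For independent standard normal variables $Y,U_1,\ldots,U_p$, set

$$X_i=s^{-1/2}\,\mathrm{sign}(Y)+U_i\quad(i\le s),\qquad X_p=s^{-1/2}\sum_{i\le s}X_i+U_p. \tag{7}$$

Take $H=2$ and $D=1$, and let $\Lambda$ consist of the two columns (3) with $f\equiv1$. This is sliced inverse regression.

**Proposition 1** *Model (7) satisfies (1), (A4)–(A8), (S2) and (S3), with $d=1$, $A=\{1,\ldots,s\}$, $\xi=0$, $\phi=\gamma/2$ and any $\zeta\in(\gamma/2,1/2-\gamma)$.*

*(i) Condition (6) holds if and only if $\rho>\gamma/(1-3\gamma)$. For every other $\rho>0$, the inactive index $p$ belongs to $\mathcal A(\widehat\beta)$ with probability tending to one.*

*(ii) If $X$ is replaced by $X/n$ and $f\equiv1$ by $f\equiv1/n$, all the conditions except (A8) still hold, but $\|\widehat M_R-M_R\|=1/2$ with probability tending to one.*

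The example also meets the additional requirements of [10] listed in Section 2.2. Within this family, (6) is necessary and sufficient for selection consistency, and any given $\rho$ fails once $\gamma$ is close to $1/3$. The mechanism is the failure of a weighted irrepresentable condition. For linear regression this was exhibited by van de Geer, Bühlmann and Zhou [14, Example 6.1 of the arXiv version], and (7) is an inverse regression example of the same kind.

## 6. Discussion

Lemma 1 uses only low rank and column-wise accuracy. It therefore applies to any initial estimator, sparse or not, and to matrix parameters outside inverse regression. Its factor $2^d$ is harmless for fixed $d$ but would matter if $d$ diverged.

Condition (6) can be avoided by a final thresholding step, a standard device discussed in [14]. By Theorem 1(i) and (12) below, for every $\rho>0$ the rows of $\widehat M_R$ with norm above $n^{-(\phi+\zeta)/2}$ are exactly the active rows, with probability tending to one.

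# Appendix A Review of two classical results

*Bernstein's inequality* [15, Section 2.8]. Let $\bar W$ be the average of $n$ independent copies of $W$, where $P(|W|>t)\le2e^{-t/L}$ for all $t>0$. For an absolute constant $c>0$ and all $0<t\le L$,

$$P(|\bar W-EW|>t)\le2\exp(-cnt^2/L^2).$$

*The Eckart–Young theorem* [7]. If $\widehat\Pi$ is the projection onto the span of $d$ leading left singular vectors of a matrix $B$, then $\|(I-\widehat\Pi)B\|\le\|(I-\Pi)B\|$ for every orthogonal projection $\Pi$ of rank $d$.

# Appendix B Proofs of the lemmas, the theorem and the proposition

## B.1 Proof of Lemma 1

Continue the selection, ignoring the cap $D$, until all residuals vanish. Let $z_1,\ldots,z_m$ be the nonzero residuals of the chosen vectors $\widetilde M_{j_1},\ldots,\widetilde M_{j_m}$ at the times they are chosen, and put $z_k=0$ for $k>m$. The $z_k$ are orthogonal, and each estimated column has an expansion $\widetilde M_j=\sum_{l\le m}\theta_{lj}z_l$. The greedy rule says that

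$$\Big\|\sum_{l\ge k}\theta_{lj}z_l\Big\|\le\|z_k\|\quad\text{for all }j,k. \tag{8}$$

In particular $|\theta_{lj}|\le1$ and $\|z_1\|\ge\|z_2\|\ge\cdots$.

Put $T_k(u)=\sum_{l\le k}|u^\top z_l|$. For $k\le m$ we have $z_k=\widetilde M_{j_k}-\sum_{l<k}\theta_{lj_k}z_l$, so $T_k(u)\le2T_{k-1}(u)+|u^\top\widetilde M_{j_k}|$. Hence, for all $k$ and $u$,

$$T_k(u)\le(2^k-1)\max_{l\le\min(k,m)}|u^\top\widetilde M_{j_l}|, \tag{9}$$

where an empty maximum is zero.

We claim that $\|z_{d+1}\|\le2^{d+1}\epsilon$. This is trivial if $m\le d$. Otherwise the span of $z_1,\ldots,z_{d+1}$ has dimension $d+1$, so it contains a unit vector $v$ orthogonal to $\mathcal S(M)$. Then $|v^\top\widetilde M_j|\le\epsilon$ for every $j$. The coordinates of $v$ in the orthonormal basis $\{z_l/\|z_l\|:l\le d+1\}$ have absolute sum at least one. Thus $\|z_{d+1}\|\le T_{d+1}(v)$, and (9) proves the claim.

Finally, $R$ contains $j_l$ for all $l\le\min(d,m)$. For any $j$ and any unit vector $u$, (8) and (9) give

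$$|u^\top M_j|\le\epsilon+T_d(u)+\|z_{d+1}\|\le\epsilon+(2^d-1)(\|u^\top M_R\|_\infty+\epsilon)+2^{d+1}\epsilon .$$

This implies (2). □

## B.2 Proof of Lemma 2

Take any $B$ with $\mathcal L_F(B)\le\mathcal L_F(M_F)$, and write

$$\Delta=B-M_F,\qquad Z=\widehat\Lambda_F-\widehat\Sigma M_F,\qquad Q=\mathrm{tr}(\Delta^\top\widehat\Sigma\Delta)\ge0.$$

Let $N=\sum_i\|\Delta^i\|$ and $N_A=\sum_{i\in A}\|\Delta^i\|$. The rows of $M_F$ outside $A$ are zero, so

$$0\ge Q/2-\mathrm{tr}(\Delta^\top Z)+\sum_iw_i(\|B^i\|-\|M_F^i\|)\ge Q/2-\lambda N/2+\lambda(N-N_A)-a\lambda N_A .$$

Since $N_A\le s^{1/2}\|\Delta\|$, we obtain

$$Q+\lambda N\le b\lambda s^{1/2}\|\Delta\|. \tag{10}$$

In particular $N^2\le b^2s\|\Delta\|^2$, and (5) gives

$$Q\ge\kappa\|\Delta\|^2-\|\widehat\Sigma-\Sigma\|_\infty N^2\ge\kappa\|\Delta\|^2/2 .$$

With (10), this yields (i) and then $Q\le2b^2\lambda^2s/\kappa$. The closed set of such $B$ is therefore bounded, so a minimizer exists.

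If $B$ is a minimizer and $B^i\ne0$, differentiation in the $i$th row and the Cauchy–Schwarz inequality give

$$w_i=\|Z^i-(\widehat\Sigma\Delta)^i\|\le\lambda/2+(\widehat\Sigma_{ii}Q)^{1/2}.$$

This proves (ii). □

## B.3 Proof of Theorem 1

By (A4), Bernstein's inequality applies to every $X_i$ and $X_iX_k$ with a common $L$. Since $\eta_n\to0$, a union bound and (A7) show that, for a large constant $C_0$, the event

$$\|\widehat\Sigma-\Sigma\|_\infty\le C_0\eta_n,\qquad\|\widehat\Lambda-\Lambda\|_\infty\le C_0H^{1/2}\eta_n$$

has probability tending to one. We work on this event and take $n$ large. The rest of the proof is deterministic.

*The initial fits.* Let $|F|\le D$. By (A6), each column of $M_F$ has $l_1$ norm at most $Cs_F^{1/2}$. Hence

$$\max_i\|(\widehat\Lambda_F-\widehat\Sigma M_F)^i\|\le D^{1/2}C_0(H^{1/2}+Cs_F^{1/2})\eta_n\le\lambda_F/2$$

once $c_4$ exceeds a constant that does not depend on $F$. As $s\eta_n\le r_n\to0$, (5) holds with $\lambda=\lambda_F$ for any fixed $a$. Also $\lambda_Fs^{1/2}\le c_4r_n$. Lemma 2 with $a=1$ therefore gives

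$$\|\widetilde M_F-M_F\|\le Cr_n\quad\text{simultaneously for all }|F|\le D. \tag{11}$$

*The selection.* By (11) for singletons, Lemma 1 applies with $\epsilon=Cr_n$. This is $o(n^{-\xi})$ and $o(n^{-\phi})$, so (2), (S2) and (S3) give

$$\|u^\top M_R\|\ge cn^{-\xi}\ \text{ for unit }u\in\mathcal S_{Y|X},\qquad\|M_R^i\|\ge cn^{-\phi}\ \text{ for }i\in A. \tag{12}$$

*The refit.* By (11) with $F=R$ and (12), $\|\widetilde M_R^i\|\ge cn^{-\phi}$ for $i\in A$ and $\|\widetilde M_R^i\|\le Cr_n$ for $i\notin A$. Since $n^\phi r_n\to0$, the weights (4) satisfy

$$w_i\le C\lambda_R\quad(i\in A),\qquad w_i\ge c\lambda_R(n^\phi r_n)^{-\rho}\ge\lambda_R\quad(i\notin A).$$

Lemma 2(i) now proves statement (i). The $\widehat\Sigma_{ii}$ are uniformly bounded, so the threshold in Lemma 2(ii) is at most $C\lambda_Rs^{1/2}$. Under (6) every inactive weight exceeds it, and so

$$\mathcal A(\widehat M_R)\subseteq A. \tag{13}$$

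*The singular vectors.* Write $\Pi=\Pi(\beta_0)$, $\widehat\Pi=\Pi(\widehat\beta)$ and $\delta=\|\widehat M_R-M_R\|\le Cr_n$. By (12), $u^\top\widehat M_R\ne0$ for every unit $u\in\mathcal S_{Y|X}$. Thus $\widehat M_R$ has rank at least $d$, and $\mathcal S(\widehat\beta)\subseteq\mathcal S(\widehat M_R)$. Since $(I-\Pi)M_R=0$, the Eckart–Young theorem gives $\|(I-\widehat\Pi)\widehat M_R\|\le\|(I-\Pi)\widehat M_R\|\le\delta$. Therefore

$$\|(I-\widehat\Pi)M_R\|\le2\delta. \tag{14}$$

The first part of (12) says that $M_RM_R^\top-c^2n^{-2\xi}\Pi$ is positive semidefinite. As both projections have rank $d$,

$$\|\widehat\Pi-\Pi\|^2=2\,\mathrm{tr}\{(I-\widehat\Pi)\Pi\}\le2c^{-2}n^{2\xi}\|(I-\widehat\Pi)M_R\|^2\le Cn^{2\xi}r_n^2 .$$

This is statement (ii).

If $\widehat\beta^i=0$, the $i$th row of $(I-\widehat\Pi)M_R$ is $M_R^i$, so $\|M_R^i\|\le2\delta$ by (14). By (12) this is impossible for $i\in A$. Hence $A\subseteq\mathcal A(\widehat\beta)\subseteq\mathcal A(\widehat M_R)$, and under (6) equality follows from (13). This proves statement (iii). □

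## B.4 Proof of Proposition 1

Let $\beta_0=s^{-1/2}(1,\ldots,1,0)^\top$, and let $e_p$ be the last coordinate vector. The law of $X$ given $Y$ depends only on $\mathrm{sign}(Y)$, and the likelihood ratio of the two slices is $\exp(2\beta_0^\top X)$. Thus $\mathcal S_{Y|X}=\mathcal S(\beta_0)$.

In the orthonormal pair $(\beta_0,e_p)$, $\Sigma$ acts as $\left(\begin{smallmatrix}2&2\\2&3\end{smallmatrix}\right)$, and it is the identity on the orthogonal complement. This gives (A8). The slice means are $\mp(\beta_0+e_p)$, so $M=(\beta_0,-\beta_0)/2$, which gives (1), (A6), (S2) and (S3). Condition (A5) follows from $r_n\asymp n^{\gamma-1/2}(\log n)^{1/2}$.

Within each slice, every $X_i$ is normal with mean in $[-1,1]$ and variance 1 or 2, which gives (A4). Both slices contain at least $n/4$ observations, except with exponentially small probability. Sub-Gaussian tail bounds for the entries of $\widehat\Lambda_h-\Lambda_h=\bar X-(\widehat\mu_h-\mu_h)$ then give (A7).

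*Proof of (i).* We have

$$s^{1/2}(n^\phi r_n)^\rho\asymp n^{\{\gamma-\rho(1-3\gamma)\}/2}(\log n)^{\rho/2}.$$

This tends to zero if $\rho>\gamma/(1-3\gamma)$ and to infinity otherwise. Assume the latter. The assertions below hold with probability tending to one.

The set $R$ is a singleton, and $\lambda=\lambda_R\asymp\{s\log(n)/n\}^{1/2}$. Let $B$ be either $\widetilde M_R$ or $\widehat M_R$, with its penalties $w_i$, and put $G=\widehat\Lambda_R-\widehat\Sigma B$. By (11) and Theorem 1(i), $\|B-M_R\|\le Cr_n=o(s^{-1/2})$. Hence $\|B\|\le1$, and the first $s$ entries of $B$ have a common sign and are of exact order $s^{-1/2}$. Optimality of $B$ gives $G^i=w_i\,\mathrm{sign}(B^1)$ for $i\le s$, and $|G^p|\le w_p$.

Take $u=e_p-\beta_0$, so that $u^\top X=U_p$ and $\Sigma u=e_p$. Then $u^\top\widehat\Lambda_R=O_P(n^{-1/2})$. Each entry of $\widehat\Sigma u-e_p$ is the error of a sample covariance and has mean square $O(1/n)$ uniformly, so $\|\widehat\Sigma u-e_p\|=O_P\{(s/n)^{1/2}\}=o_P(\lambda)$. It follows that $u^\top G=-B^p+o_P(\lambda)$. Since also $u^\top G=G^p-s^{-1/2}\sum_{i\le s}G^i$,

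$$|B^p|\ge s^{1/2}\min_{i\le s}w_i-w_p-o_P(\lambda). \tag{15}$$

For the initial fit, (15) gives $|\widetilde M_R^p|\ge(s^{1/2}-2)\lambda\ge cr_n$. For the refit we therefore have

$$\min_{i\le s}w_i\ge c\lambda,\qquad w_p\le C\lambda(n^\phi r_n)^{-\rho}=o(s^{1/2}\lambda).$$

By (15) again, $\widehat M_R^p\ne0$. As $\widehat\beta$ is proportional to $\widehat M_R$, we conclude that $p\in\mathcal A(\widehat\beta)$.

*Proof of (ii).* The rescaling divides $\Sigma$, $\Lambda$ and their sample versions by $n^2$. It leaves $M$ unchanged and preserves every condition except (A8). Now $\|\widehat\Lambda\|_\infty=O_P(n^{-2})=o_P(\lambda)$, so with probability tending to one every initial fit is zero. All the weights (4) are then infinite, so $\widehat M_R=0$, whereas $\|M_R\|=1/2$. □

*Remark.* The failure in (i) does not depend on our reading of the exponent in (4). Take $\gamma=1/5$, $\zeta=1/4$ and $\rho=1/2$, and use the printed exponent $-\rho/2$. Since $2\phi<\zeta$, Theorem 1(i) and (15) still apply. Now $s^{1/2}\min_{i\le s}w_i\asymp\lambda n^{3/40}$ and $w_p=O(\lambda n^{1/40})$, so the inactive variable is again selected.
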